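# GENERIC UNIQUENESS OF THE MULTILINEAR RANK-$(M_r,N_r,\cdot)$ DECOMPOSITION WITHOUT FULL COLUMN RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domanov, Vervliet, Evert, and De Lathauwer proved that the decomposition of an $I\times J\times K$ tensor into $R$ multilinear rank-$(M_r,N_r,\cdot)$ terms is generically unique if $I\ge\sum M_r$, $J\ge\sum N_r$, and $K$ is not too small. We study how far the first two conditions can be relaxed. For arbitrary prescribed block sizes and sufficiently large $K$, a finite system of Horn-type inequalities is necessary for generic uniqueness, and it becomes sufficient when two rows and one column are added. An example shows that one row and one column are not enough.

For prescribed $K$ we introduce two thresholds $\kappa_A$ and $\kappa_B$. The condition $K\ge\max(\kappa_A,\kappa_B)$ is necessary. The condition $K>\kappa_A+\kappa_B$ is sufficient for all multiples of the given sizes, once a bounded number of rows and columns is added. Consequently, in an explicit range of proportions and for sufficiently large blocks, the parameter count is the exact threshold for generic uniqueness, apart from the case of equality. For $R$ blocks of size $M\times N$ this range is $I^2<RM(I-M)$, $J^2<RN(J-N)$, where neither factor matrix has full column rank.

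**Key words.** multilinear algebra, block term decomposition, joint block diagonalization, generic uniqueness, quiver representations

**AMS subject classifications.** 15A23, 15A69, 14N07, 16G20

## 1. Introduction.

Block term decompositions separate a tensor into components that need not have rank one [5]. The components can be interpreted only if the tensor determines them. It is therefore important to know how many components, and of what sizes, a tensor of given dimensions can carry.

For multilinear (ML) rank-$(M_r,N_r,\cdot)$ terms, Domanov, Vervliet, Evert, and De Lathauwer [7] obtained uniqueness conditions and an algebraic algorithm, assuming that both factor matrices have full column rank. For equal blocks this assumption means $R\le\min(I/M,J/N)$. Counting parameters leaves room for almost $IJ/(MN)$ terms. However, the count can be misleading: it may hold although the decomposition is not unique for any $K$ (Example 3.2).

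We give necessary conditions and nearly matching sufficient conditions with no rank assumption on the factor matrices. Theorem 2.1 settles the case of many frontal slices up to a margin of two rows and one column, and shows that this margin is optimal. Theorem 2.2 bounds the required number of slices. Corollaries 2.3 and 2.4 identify a range in which, for large blocks, every $K$ above the parameter count suffices. For instance, let $n$ be large. Nine generic ML rank-$(n,n,\cdot)$ terms are then determined by their sum in size $4n\times4n\times8$, but not in size $4n\times4n\times7$. The conditions of [7] require $I,J\ge9n$.

### 1.1. Terminology and problem statement.

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. We consider decompositions

$$\mathcal T=\sum_{r=1}^R\mathcal D_r\bullet_1\mathbf A_r\bullet_2\mathbf B_r,\qquad \mathcal D_r\in\mathbb F^{M_r\times N_r\times K},\quad \mathbf A_r\in\mathbb F^{I\times M_r},\quad \mathbf B_r\in\mathbb F^{J\times N_r}.\tag{1.1}$$

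The frontal slices of $\mathcal T$ are $\mathbf A\mathbf D_k\mathbf B^{\mathrm T}$, where $\mathbf A=[\mathbf A_1\ \dots\ \mathbf A_R]$, $\mathbf B=[\mathbf B_1\ \dots\ \mathbf B_R]$, and $\mathbf D_k=\operatorname{blockdiag}(\mathbf D_{1,k},\dots,\mathbf D_{R,k})$.

A *format* is a list $f=(I,J;M_r,N_r)$ with $R\ge2$, $1\le M_r\le I$, and $1\le N_r\le J$. The format $nf$ has all these sizes multiplied by $n$ and the same $R$.

**Definition 1.1.** The decomposition is *generically unique* in size $I\times J\times K$ if $K\ge M_r/N_r$ and $K\ge N_r/M_r$ for all $r$, and if, for almost all $(\mathbf A_r,\mathbf B_r,\mathcal D_r)$, every decomposition of $\mathcal T$ of the form (1.1) has the same terms up to order.

The bounds on $K$ only ensure that terms of ML rank exactly $(M_r,N_r,\cdot)$ exist.

We call $f$ *packable* if there are subspaces $A_r\subseteq\mathbb C^I$ and $B_r\subseteq\mathbb C^J$, of dimensions $M_r$ and $N_r$, such that the sum $\sum_r A_r\otimes B_r$ is direct. Generic subspaces then have this property. In particular, $f$ is packable if an $I\times J$ matrix contains disjoint submatrices of sizes $M_r\times N_r$.

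Let $\mathcal H_A$ be the set of tuples $(i;m_1,\dots,m_R)$ of nonnegative integers with the following property: for generic $A_1,\dots,A_R$, some $i$-dimensional subspace of $\mathbb C^I$ meets each $A_r$ in dimension at least $m_r$. This finite set depends only on $I$ and the $M_r$. Membership is a Schubert intersection problem of the kind that indexes Horn's inequalities, and it can be decided recursively [8, 11]. A line in $A_s$ shows that $(1;\mathbf e_s)\in\mathcal H_A$, where $\mathbf e_s$ is the $s$th unit vector. The set $\mathcal H_B$ is defined in the same way from $J$ and the $N_r$.

### 1.2. Previous results.

The closest results are the following.

1. Suppose that $\mathbf A$ and $\mathbf B$ have full column rank. By [7, Theorem 2.1], decomposition (1.1) is unique if the solutions $(\mathbf X,\mathbf Y)$ of $\mathbf X\mathbf D_k=\mathbf D_k\mathbf Y$, $k=1,\dots,K$, form a space of dimension $R$. By [7, Theorem 2.3], generic uniqueness holds if
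$$I\ge\sum M_r,\quad J\ge\sum N_r,\quad K\ge\max\Big(\max_r\Big\lceil\frac{M_r}{N_r}\Big\rceil+\max_r\Big\lceil\frac{N_r}{M_r}\Big\rceil,\,3\Big).\tag{1.2}$$
2. More is known when all $M_r=1$ [5, 6, 13]. By [6, Theorem 2.17], it suffices that $\sum N_r\le\min((I-1)(J-1),K)$ and $J\ge N_r+N_s$ for $r\ne s$. This margin of one row and one column is smaller than ours. Example 3.1 shows that it does not extend to general blocks.
3. For equal blocks with $\delta$ parameters per term, [3, Theorem 1.1] gives finitely many decompositions if $R\le IJK/\delta-\delta$. This bound becomes empty when the format is scaled up with $R$ and $K$ fixed.

Our proofs use Terracini's tangent space criterion and Schofield's results on generic quiver representations [11]. Lemmas 4.2 and 5.1 are known consequences of the latter theory; see also [9, 10]. Splitting tangent spaces along subspaces is the method of [1], and assigning different slices to the two factor matrices is inspired by [7, Lemma 5.2]. In [4], uniqueness is deduced from finiteness at the cost of one term; we pay with a row and a column instead. The main new steps are Lemmas 5.4 and 5.5, which treat the two factor matrices as if they belonged to unrelated tensors and then remove that assumption at bounded cost.

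## 2. Uniqueness results.

### 2.1. Unrestricted number of slices.

**Theorem 2.1.** *A format $f$ is packable if and only if*

$$\sum_r m_rN_r\le iJ\qquad\text{for all }(i;m_1,\dots,m_R)\in\mathcal H_A.\tag{2.1}$$

*Moreover, the following statements hold.*

1. *If $f$ is not packable, then the decomposition is not generically unique in size $I\times J\times K$ for any $K$.*
2. *If $f$ is packable, then the decomposition is generically unique in size $I'\times J'\times K$ whenever*
$$I'\ge I+2,\qquad J'\ge J+1,\qquad K>\sum_r\max(M_r,N_r).$$
3. *The margin $(2,1)$ in statement 2 can be replaced by $(1,2)$. It cannot be replaced by $(1,1)$, $(h,0)$, or $(0,h)$, however large $h$ and $K$ are.*

*Proof.* See section 4. ∎

### 2.2. Prescribed number of slices.

Let $\kappa_A$ be the smallest real number $a$ such that $M_r\le aN_r$ for all $r$ and

$$\sum_rM_r(i-m_r)\le a\Big(iJ-\sum_rm_rN_r\Big)\qquad\text{for all }(i;m_1,\dots,m_R)\in\mathcal H_A.\tag{2.2}$$

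Set $\kappa_A=\infty$ if no such number exists. A finite $\kappa_A$ is rational, and the inequalities hold for all $a\ge\kappa_A$. Define $\kappa_B$ by exchanging the first two modes.

If $J\ge\sum N_r$, then $iJ-\sum m_rN_r\ge\sum N_r(i-m_r)$, and hence

$$\kappa_A=\max_r M_r/N_r.\tag{2.3}$$

Thus the bound on $K$ in statement 2 below reduces to the one in (1.2) when both factor matrices have full column rank.

**Theorem 2.2.** *Let $f$ be a format.*

1. *Generic uniqueness in size $I\times J\times K$ requires $K\ge\max(\kappa_A,\kappa_B)$.*
2. *If $K\ge\max(\lceil\kappa_A\rceil+\lceil\kappa_B\rceil,3)$, then the decomposition is generically unique in size $I'\times J'\times K$ whenever $I'\ge I+R+1$ and $J'\ge J+R+1$.*
3. *If $K>\kappa_A+\kappa_B$, then there is a constant $C=C(f,K)$ with the following property. For every real $n>0$ such that all $nM_r$ and $nN_r$ are integers, the decomposition into ML rank-$(nM_r,nN_r,\cdot)$ terms is generically unique in size $I'\times J'\times K$ whenever $I'\ge nI+C$ and $J'\ge nJ+C$.*

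*Proof.* See section 5. ∎

The $r$th term depends on $M_r(I-M_r)+N_r(J-N_r)+KM_rN_r$ parameters. In the next corollary, $K>a+b$ says precisely that the decomposition has fewer parameters than the tensor has entries.

**Corollary 2.3.** *Assume that $c=IJ-\sum M_rN_r>0$, and put*

$$a=\frac1c\sum_rM_r(I-M_r),\quad b=\frac1c\sum_rN_r(J-N_r),\quad \lambda_r=aN_r-M_r,\quad \mu_r=bM_r-N_r.$$

*Assume that all $\lambda_r$ and $\mu_r$ are positive and that*

$$I^2\max_r\lambda_r<(I-\max_rM_r)\sum_r\lambda_rM_r,\qquad J^2\max_r\mu_r<(J-\max_rN_r)\sum_r\mu_rN_r.\tag{2.4}$$

*Then $\kappa_A=a$ and $\kappa_B=b$. For the format $nf$ with $K$ slices, generic uniqueness holds for all sufficiently large integers $n$ if $K>a+b$, and for no $n$ if $K<a+b$.*

**Corollary 2.4.** *Let all $R$ blocks have size $M\times N$.*

1. *Assume that $I^2<RM(I-M)$ and $J^2<RN(J-N)$. If*
$$R\,[M(I-M)+N(J-N)+KMN]<IJK,\tag{2.5}$$
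*then the decomposition into $R$ ML rank-$(nM,nN,\cdot)$ terms is generically unique in size $nI\times nJ\times K$ for all sufficiently large integers $n$. If the opposite strict inequality holds, then it is generically unique for no $n$.*
2. *The decomposition into $R$ ML rank-$(M,N,\cdot)$ terms is generically unique in size $I\times J\times K$ if*
$$I\ge2M+2,\quad J\ge2N+1,\quad RMN\le(I-2)(J-1),\quad K>R\max(M,N).$$

Both corollaries are proved in section 5.

For square blocks and square slices, our sufficient conditions also apply to Hermitian joint block diagonalization, where $\mathbf B=\overline{\mathbf A}$ and $\mathbf D_k=\mathbf D_k^{\mathrm H}$. Indeed, the proofs place all exceptions in the zero set of a nonzero complex polynomial. The Hermitian parameters form a real form of the complex parameter space, so that polynomial vanishes only on a null subset of them.

## 3. Examples.

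**Example 3.1 (one row and one column are not enough).** Take five blocks of sizes

$$3\times1,\quad3\times1,\quad1\times3,\quad1\times3,\quad1\times1.$$

The first four cover the border of a $4\times4$ matrix in a pinwheel pattern, and the fifth fits inside. So the format with $I=J=4$ is packable. Nevertheless, the decomposition is not generically unique in size $5\times5\times K$ for any $K$.

To see this, let $A_r,B_r\subset\mathbb F^5$ be the column spaces of generic factors. The spaces $U_0=A_3+A_4+A_5$ and $W_0=B_1+B_2+B_5$ have dimension three. Each $A_r$ meets $U_0$ in a line, spanned by $\mathbf u_r$, and each $B_r$ meets $W_0$ in a line, spanned by $\mathbf w_r$. Up to a choice of bases, the $\mathbf u_r\otimes\mathbf w_r$ are five generic rank-one $3\times3$ matrices.

Rank-one $3\times3$ matrices form a projective variety of dimension four and degree six in $\mathbb P^8$. By the general position theorem [2, Chapter III], a generic $\mathbb P^4$ meets it in six points, any five of which span that $\mathbb P^4$. In particular, five generic points of the variety span a generic $\mathbb P^4$. (This fact also underlies the partial uniqueness studied in [12].) We obtain a sixth rank-one matrix

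$$\mathbf u\otimes\mathbf w=\sum_{r=1}^5\gamma_r\,\mathbf u_r\otimes\mathbf w_r,\qquad\gamma_5=1.$$

It is real if the other five are real. The fifth term of the decomposition can now be written as

$$\mathbf u_5\otimes\mathbf w_5\otimes\mathbf z=\mathbf u\otimes\mathbf w\otimes\mathbf z-\sum_{r=1}^4\gamma_r\,\mathbf u_r\otimes\mathbf w_r\otimes\mathbf z.$$

Absorbing the last four summands into the cores $\mathcal D_1,\dots,\mathcal D_4$ gives a second decomposition.

**Example 3.2 (the parameter count is not sufficient).** Take three blocks of size $2n\times3n$, with $I=5n$ and $J=4n$. There are $(27+18K)n^2$ parameters and $20Kn^2$ entries, so (2.5) holds for $K\ge14$.

The kernel of the sum map $A_1\oplus A_2\oplus A_3\to\mathbb C^{5n}$ has dimension $n$. Its three projections are injective, and their images span a space of dimension $2n$. Hence $(2n;n,n,n)\in\mathcal H_A$, and (2.1) would require $9n^2\le8n^2$. Generic uniqueness therefore fails for all $n$ and $K$.

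**Example 3.3 (smaller tensors).** The experiment in [7, section 3.2] uses $M=(2,4,3,5,3,1,1)$ and $N=(3,2,3,2,1,1,1)$. Condition (1.2) requires $I\ge19$ and $J\ge13$. These blocks fit into a $5\times8$ matrix, in four vertical strips:

- the $5\times2$ block;
- the $4\times2$ block;
- the $3\times3$ block above the $2\times3$ block;
- the $3\times1$ block above the two $1\times1$ blocks.

By Theorem 2.1, size $7\times9\times21$ already suffices.

Dimensions can also be saved with only three slices. By Corollary 2.4, eight ML rank-$(n,n,\cdot)$ terms are generically unique in size $6n\times6n\times3$ for large $n$.

For nine such terms with $I=J=4n$, we have $\kappa_A=\kappa_B=27/7$. This gives the example in the introduction. By Theorem 2.2, size $(4n+10)\times(4n+10)\times8$ suffices for every $n$.

## 4. Proof of Theorem 2.1.

We prove uniqueness over $\mathbb C$, outside a proper algebraic subset of the parameter space. The real points of such a subset have measure zero, so the real case follows.

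We start with the result of Schofield. A representation of a quiver assigns a vector space to each vertex and a linear map to each arrow. For dimension vectors $\alpha$ and $\beta$, put

$$\langle\alpha,\beta\rangle=\sum_v\alpha_v\beta_v-\sum_{v\to v'}\alpha_v\beta_{v'}.$$

Let $\hom(\alpha,\beta)$ be the dimension of the space of homomorphisms between a generic pair of representations with these dimension vectors. Write $\gamma\hookrightarrow\alpha$ if a generic representation of dimension $\alpha$ has a subrepresentation of dimension $\gamma$.

**Lemma 4.1** ([11, Theorems 3.3 and 5.4]). *For complex representations of a quiver without oriented cycles,*

1. *$\gamma\hookrightarrow\alpha$ implies $\langle\gamma,\alpha-\gamma\rangle\ge0$;*
2. *$\hom(\alpha,\beta)=\max_{\gamma\hookrightarrow\alpha}\langle\alpha-\gamma,\beta\rangle$.*

**Lemma 4.2.** *For generic subspaces, the sum $\sum A_r\otimes B_r$ is direct if and only if (2.1) holds. Here any dimensions $0\le N_r\le J$ are allowed.*

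*Proof.* Use the quiver with one central vertex and $R$ outer vertices, each with an arrow to the center. For $\alpha=(I;M_r)$, the vectors $\gamma\hookrightarrow\alpha$ are the elements of $\mathcal H_A$. The annihilators of the $B_r$ give a generic representation of dimension $\beta=(J;J-N_r)$.

A homomorphism between these representations is a bilinear form that vanishes on every $A_r\times B_r$. Hence

$$\hom(\alpha,\beta)=IJ-\dim\sum A_r\otimes B_r,\qquad\langle\alpha,\beta\rangle=IJ-\sum M_rN_r.$$

By Lemma 4.1, these numbers agree exactly when $\langle\gamma,\beta\rangle=iJ-\sum m_rN_r\ge0$ for all $\gamma\in\mathcal H_A$. ∎

Next we describe tangent spaces in a way that keeps the first two modes apart. Put $Z=\mathbb C^K$. Tensor factors are reordered where necessary.

A *left system* $\mathsf L=(U,A_r,F_r)$ consists of a vector space $U$ and subspaces $A_r\subseteq U$, $F_r\subseteq A_r\otimes Z$. A *right system* $\mathsf R=(W,B_r,E_r)$ consists of a vector space $W$ and subspaces $B_r\subseteq W$, $E_r\subseteq B_r\otimes Z$. Given both, set

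$$T_r=A_r\otimes B_r\otimes Z+U\otimes E_r+F_r\otimes W\ \subseteq\ U\otimes W\otimes Z.$$

We write $\mathsf L\perp\mathsf R$ if the sum $\sum_rT_r$ is direct. Choosing complements of $A_r$ and $B_r$ shows that

$$\dim T_r=K\dim A_r\dim B_r+\dim(U/A_r)\dim E_r+\dim(W/B_r)\dim F_r.\tag{4.1}$$

Let $x=(x_1,\dots,x_R)$ be a tuple of terms of ML rank exactly $(M_r,N_r,\cdot)$. It defines systems $\mathsf L(x)$ and $\mathsf R(x)$ as follows. The spaces $A_r$ and $B_r$ are the column spaces of the factors, $E_r$ is spanned by the mode-1 slices of $x_r$, and $F_r$ is spanned by its mode-2 slices. Thus

$$\dim U=I,\quad\dim W=J,\quad\dim A_r=\dim E_r=M_r,\quad\dim B_r=\dim F_r=N_r.$$

Systems with these dimensions are said to have *type $f$*. The left systems of type $f$ form an irreducible variety, and $\mathsf L(x)$ is a generic point of it when $x$ is generic. The same holds on the right. The *pair* $(\mathsf L(x),\mathsf R(x))$ need not be generic, because both systems come from the same cores.

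Differentiating (1.1) shows that $T_r$ is the tangent space at $x_r$ to the manifold of ML rank-$(M_r,N_r,\cdot)$ tensors. So $\mathsf L(x)\perp\mathsf R(x)$ means that the map $x\mapsto\sum x_r$ has injective differential at $x$. We call the format *regular*, for the given $K$, if this holds for some $x$, and hence for generic $x$.

If the format is not regular, the constant rank theorem gives fibers of positive dimension through generic points, over either field. Generic uniqueness therefore implies regularity.

**Lemma 4.3.** *The following statements hold, also with left and right exchanged.*

1. *The relation $\perp$ is Zariski open for fixed dimensions, and is preserved when the subspaces in the systems are made smaller.*
2. *For $U'\subseteq U$, let $\mathsf L'=(U',A_r\cap U',F_r\cap(U'\otimes Z))$, and let $\mathsf L''$ be the image of $\mathsf L$ in $U/U'$. If $\mathsf L'\perp\mathsf R$ and $\mathsf L''\perp\mathsf R$, then $\mathsf L\perp\mathsf R$. In particular, $\perp$ is preserved by direct sums in either argument.*
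3. *The relation $\perp$ is preserved when a nonzero $U$ is enlarged. Regularity is preserved when $I$, $J$, or $K$ increases.*

*Proof.* Statement 1 follows from (4.1) and the definition.

For statement 2, the quotient map sends $T_r$ onto $T_r''$, and its kernel contains $T_r'$. By (4.1), $\dim T_r=\dim T_r'+\dim T_r''$, so the kernel equals $T_r'$. Suppose that $\sum t_r=0$ with $t_r\in T_r$. Since $\mathsf L''\perp\mathsf R$, each $t_r$ lies in $T_r'$. Since $\mathsf L'\perp\mathsf R$, each $t_r$ is zero.

For statement 3, a new coordinate in $U$ adds a copy of $E_r$ to $T_r$, and a zero frontal slice adds a copy of $A_r\otimes B_r$. The sums $\sum E_r$ and $\sum A_r\otimes B_r$ are direct because $\sum T_r$ is direct. ∎

**Lemma 4.4.** *Fix the block sizes and two of the three tensor dimensions. Suppose that regularity holds when the remaining dimension is $\ell$, and generic uniqueness holds whenever it is sufficiently large. Then generic uniqueness holds whenever it is at least $\ell+1$.*

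*Proof.* By Lemma 4.3, it suffices to treat $\ell+1$.

Let $x_r$ be a term of exact ML rank at size $\ell$. The slices that can be appended to it in the chosen mode, without increasing its first two ranks, form a vector space $V(x_r)$. According to the mode, this space is $E_r$, $F_r$, or $A_r\otimes B_r$. Put $V(x)=\sum_rV(x_r)$. For generic $x$ this sum is direct, by regularity.

The tuples of terms of the form (1.1) make up an irreducible variety. By regularity, its image under summation has the same dimension. The tuples containing a rank-deficient term have an image of smaller dimension. Hence, for generic $x$, only finitely many tuples $y$ have the same sum as $x$, and all of them have exact ranks. We may also assume that some extension $\hat x$ of $x$ to a sufficiently large size is a unique decomposition.

Suppose that one of these $y$ satisfies $V(y)\supseteq V(x)$. Then $y$ has an extension with the same sum as $\hat x$. Uniqueness of $\hat x$ shows that $y$ is a permutation of $x$.

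Now append generic slices $v_r\in V(x_r)$. Their sum $v$ avoids the finitely many spaces $V(y)$ that do not contain $V(x)$. Any decomposition of the extended tensor restricts to a tuple $y$ with $v\in V(y)$, so $y$ is a permutation of $x$. Since $\sum V(x_r)$ is direct, the appended slices agree as well.

The unique decompositions at size $\ell+1$ thus form a dense constructible set, which contains a nonempty Zariski open set. ∎

*Proof of Theorem 2.1.* The equivalence is Lemma 4.2. Statement 1 holds because regularity makes $\sum A_r\otimes B_r$ direct. We prove statement 2 in three steps. Put $K_0=\sum\max(M_r,N_r)$.

*Step 1: size $(I+1)\times(J+1)\times K_0$ is regular.* Choose generic subspaces $A_r\subset U=\mathbb C^{I+1}$ and $B_r\subset W=\mathbb C^{J+1}$. Assign $\max(M_s,N_s)$ of the frontal slices to term $s$. In each of its slices, let that term be a generic product $\mathbf u\otimes\mathbf w\in A_s\otimes B_s$, and let all other terms vanish. The terms have exact ranks.

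In such a slice, the component of $T_r$ lies in $A_r\otimes B_r$ for $r\ne s$. The component of $T_s$ lies in

$$A_s\otimes B_s+\mathbf u\otimes W+U\otimes\mathbf w.$$

Pass to $(U/\langle\mathbf u\rangle)\otimes(W/\langle\mathbf w\rangle)$, which has size $I\times J$. The images of the blocks are generic, with sizes $(M_r,N_r)$ for $r\ne s$ and $(M_s-1,N_s-1)$ for $r=s$. They are independent because $f$ is packable.

In any relation among the $T_r$, the components with $r\ne s$ therefore vanish in this slice, and then so does the component with $r=s$. This holds for every slice, which proves regularity.

*Step 2: generic uniqueness holds in size $I^*\times J'\times K^*$ if $I^*\ge\sum M_r$, $J'\ge J+1$, and $K^*\ge\sum M_rN_r$.* Generically, the $A_r$ are independent, no $B_r$ contains another, and the frontal slices span $S=\bigoplus A_r\otimes B_r$.

Consider a second decomposition, with column spaces $A_t'$ and $B_t'$. Comparing dimensions gives $S=\bigoplus A_t'\otimes B_t'$, with no loss of rank. The $A_t'$ span $\bigoplus A_r$, so they are independent too. For each nonzero $\mathbf w$,

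$$\{\mathbf u:\mathbf u\otimes\mathbf w\in S\}=\bigoplus_{r:\,\mathbf w\in B_r}A_r=\bigoplus_{t:\,\mathbf w\in B_t'}A_t'.$$

Taking $\mathbf w$ generic in $B_r$ gives $A_r=\bigoplus_{t:\,B_t'\supseteq B_r}A_t'$. These $R$ index sets are nonempty and disjoint, so each is a singleton. Thus $A_r=A_t'$ and $B_r\subseteq B_t'$ for one $t$. The inclusion $A_t'\otimes B_t'\subseteq S$ forces $B_r=B_t'$. Since the sum defining $S$ is direct, the terms coincide.

*Step 3.* Apply Lemma 4.4 in the third mode. By Steps 1 and 2, generic uniqueness holds in size $I^*\times J'\times K$ for all $K>K_0$ and all large $I^*$. A second application, in the first mode, gives statement 2.

For statement 3, the margin $(1,2)$ follows by symmetry, and Example 3.1 excludes $(1,1)$. Two $1\times1$ blocks are packable for $(I,J)=(2,1)$. But a tensor of size $(2+h)\times1\times K$ is a matrix, whose decomposition into two rank-one terms is not unique. This excludes $(h,0)$ and, by symmetry, $(0,h)$. ∎

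## 5. Proofs of Theorem 2.2 and Corollaries 2.3 and 2.4.

The first lemma is a standard fact about Kronecker quivers; compare [9] and [10, section 3]. We include its short derivation.

**Lemma 5.1.** *Let $\mathbf E_k\in\mathbb C^{m\times q}$ and $\mathbf F_k\in\mathbb C^{p\times n}$, $k=1,\dots,K$, be generic. Put $a=m/q$ and $b=n/p$.*

1. *If $a+1/a\le K$ and $a+b\le K$, then $\mathbf X\mathbf E_k=\mathbf F_k\mathbf Y$, $k=1,\dots,K$, has only the zero solution. Equivalently, generic subspaces $E\subseteq\mathbb C^q\otimes Z$ and $F\subseteq\mathbb C^p\otimes Z$, of dimensions $m$ and $n$, satisfy $(\mathbb C^p\otimes E)\cap(F\otimes\mathbb C^q)=0$.*
2. *If $a+1/a<K$, then all solutions of $\mathbf X\mathbf E_k=\mathbf E_k\mathbf Y$, $k=1,\dots,K$, are multiples of $(\mathbf I_m,\mathbf I_q)$.*

*Proof.* Use the quiver with two vertices and $K$ parallel arrows, and put $\alpha=(q,m)$, $\beta=(n,p)$. Let $\gamma\hookrightarrow\alpha$ with $\gamma\ne0,\alpha$, and write $\alpha-\gamma=(sq,tm)$. If $t\ge s$, then $t(1-s)>0$, and Lemma 4.1 gives

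$$0\le s(1-s)+a^2t(1-t)-Ka\,t(1-s)\le(1+a^2-Ka)\,t(1-s).$$

The second inequality is strict if $t>s$. Hence $t\le s$ when $a+1/a\le K$, and $t<s$ when $a+1/a<K$.

In case 1, for every $\gamma\hookrightarrow\alpha$, including $0$ and $\alpha$,

$$\langle\alpha-\gamma,\beta\rangle=pq(sb+ta-Ks)\le pqs(a+b-K)\le0.$$

Thus $\hom(\alpha,\beta)=0$.

In case 2, suppose there is a nonscalar endomorphism. Subtracting an eigenvalue makes it nonzero and noninvertible. Its image and cokernel are both nonzero proper quotients, with parameters $(s,t)$ and $(1-s,1-t)$. This gives both $t<s$ and $1-t<1-s$, which is impossible. ∎

**Lemma 5.2.** *Assume that $K\ge3$ and $K\ge\max_rM_r/N_r+\max_rN_r/M_r$.*

1. *If $I\ge\sum M_r$ and $J\ge\sum N_r$, then the decomposition is generically unique, and hence the format is regular.*
2. *If size $I\times J\times K$ is regular, then generic uniqueness holds in size $I'\times J'\times K$ for all $I'>I$ and $J'>J$.*

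*Proof.* The system $\mathbf X\mathbf D_k=\mathbf D_k\mathbf Y$ splits into the systems $\mathbf X_{sr}\mathbf D_{r,k}=\mathbf D_{s,k}\mathbf Y_{sr}$. Put $a=M_r/N_r$. We have $a+1/a<K$, since equality would make $K^2-4$ a square. By Lemma 5.1, the off-diagonal systems have only the zero solution, and each diagonal system has a one-dimensional solution space. Statement 1 follows from [7, Theorem 2.1].

For statement 2, apply Lemma 4.4 in the second mode, with the first dimension large. Then apply it in the first mode. ∎

**Lemma 5.3.** *Let $a\ge\kappa_A$ and $b\ge\kappa_B$ be finite, and let $e\ge1$ be an integer. Let $\rho_r\le eM_r/a$ and $\sigma_r\le eN_r/b$ be nonnegative integers. Take generic flags*

$$P_r\subseteq A_r\subseteq U=\mathbb C^{eI},\qquad Q_r\subseteq B_r\subseteq W=\mathbb C^{eJ},$$

*where $P_r,A_r,Q_r,B_r$ have dimensions $\sigma_r,eM_r,\rho_r,eN_r$. Then each of the following sums of $R$ subspaces is direct:*

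$$\sum_r(A_r\otimes B_r+U\otimes Q_r),\qquad\sum_r(A_r\otimes B_r+P_r\otimes W),\tag{5.1}$$

$$B_s+\sum_{r\ne s}Q_r,\qquad A_s+\sum_{r\ne s}P_r\qquad(s=1,\dots,R).\tag{5.2}$$

*Proof.* All conditions are open, so by symmetry it suffices to treat those involving $Q_r$. The definition of $\kappa_A$ gives $\rho_r\le eN_r$ and

$$\sum_rm_r(eN_r-\rho_r)\le i\Big(eJ-\sum_r\rho_r\Big)\qquad\text{on }\mathcal H_A.$$

The tuple $(1;\mathbf e_s)$ yields $eN_s-\rho_s\le eJ-\sum\rho_r$, which proves the first assertion in (5.2).

Let $W'$ have dimension $eJ-\sum\rho_r$. Lemma 4.2 provides subspaces $A_r'\subseteq\mathbb C^I$ and $B_r'\subseteq W'$, of dimensions $M_r$ and $eN_r-\rho_r$, with $\sum A_r'\otimes B_r'$ direct. Take

$$A_r=A_r'\otimes\mathbb C^e,\qquad W=W'\oplus Q_1\oplus\dots\oplus Q_R,\qquad B_r=B_r'\oplus Q_r.$$

The first sum in (5.1) is direct for this choice, and hence generically. ∎

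We call $f$ *separated* if $\mathsf L\perp\mathsf R$ for a generic pair of systems of type $f$. By openness, one such pair suffices. Its two members need not come from the same tensor.

**Lemma 5.4.** *Assume that $\kappa_A+\kappa_B\le K$. There is an integer $d\ge1$ such that, for every positive multiple $p$ of $d$, the following hold.*

1. *The format $pf$ is separated.*
2. *Let $f'=(\sum M_r',\sum N_r';M_r',N_r')$ with $M_r'/N_r'=M_r/N_r$. Then $\mathsf L\perp\mathsf R$ for a generic pair in which one system has type $pf$ and the other has type $f'$.*

*Proof.* Put $a=\kappa_A$ and $b=\kappa_B$. Choose a positive integer $e$ such that $\rho_r=eM_r/a$ and $\sigma_r=eN_r/b$ are integers, and take the flags of Lemma 5.3. Choose a positive integer $q$ such that $aq$ and $bq$ are integers. We set $d=eq$. By taking direct sums, it suffices to treat $p=d$.

Let $E,F\subseteq\mathbb C^q\otimes Z$ be generic subspaces of dimensions $aq$ and $bq$. The systems

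$$\mathsf L=(U\otimes\mathbb C^q,\ A_r\otimes\mathbb C^q,\ P_r\otimes F),\qquad\mathsf R=(W\otimes\mathbb C^q,\ B_r\otimes\mathbb C^q,\ Q_r\otimes E)$$

have type $df$. Since $1/a\le N_r/M_r\le b$, Lemma 5.1 applies and gives a decomposition

$$\mathbb C^q\otimes\mathbb C^q\otimes Z=G_1\oplus G_2\oplus G_0,\qquad G_1=\mathbb C^q\otimes E,\quad G_2=F\otimes\mathbb C^q.$$

With respect to it,

$$T_r=\big[(A_r\otimes B_r+U\otimes Q_r)\otimes G_1\big]\oplus\big[(A_r\otimes B_r+P_r\otimes W)\otimes G_2\big]\oplus\big[A_r\otimes B_r\otimes G_0\big].$$

The sum of these spaces is direct by (5.1). This proves statement 1.

For statement 2, by symmetry let the right system have type $f'$. It is a direct sum of $R$ systems. The $s$th has ambient space $B_s'$, subspaces $B_s'$ and $E_s'$ at index $s$, and zero subspaces at all other indices.

Pair this summand with the system $\mathsf L$ above. Since $M_s/N_s\le a$ and $N_s/M_s\le b$, Lemma 5.1 gives

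$$\mathbb C^q\otimes B_s'\otimes Z=G_1\oplus G_2\oplus G_0,\qquad G_1=\mathbb C^q\otimes E_s',\quad G_2=F\otimes B_s'.$$

Now $T_s=(U\otimes G_1)\oplus(A_s\otimes(G_2\oplus G_0))$, while $T_r=P_r\otimes G_2$ for $r\ne s$. Their sum is direct by (5.2). Lemma 4.3 completes the proof. ∎

The next lemma turns separation into regularity. The number of additional rows does not grow with $t$, because all $t$ summands share them.

**Lemma 5.5.** *Suppose that $f=(I,J;M_r,N_r)$ is separated and that $(I+h,J;M_r,N_r)$ is regular. Then $(tI+h,tJ;tM_r,tN_r)$ is regular for every integer $t\ge1$. The same holds with the first two modes exchanged.*

*Proof.* Write

$$U=H\oplus U_1\oplus\dots\oplus U_t,\qquad W=W_1\oplus\dots\oplus W_t,$$

where $\dim H=h$, $\dim U_j=I$, and $\dim W_j=J$. For each $j$, independently choose a generic tuple $x^{(j)}$ of ML rank-$(M_r,N_r,\cdot)$ terms in $(H\oplus U_j)\otimes W_j\otimes Z$. Put $x_r=\sum_jx_r^{(j)}$.

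Since $M_r\le I$, each $A_r^{(j)}$ projects injectively to $U_j$. So for fixed $r$ the spaces $A_r^{(j)}$ are independent, as are the spaces $B_r^{(j)}$. It follows that $x_r$ has ML rank $(tM_r,tN_r,\cdot)$, and that each of its spaces $A_r,B_r,E_r,F_r$ is the direct sum of the corresponding spaces of the $x_r^{(j)}$. In particular, $\mathsf R(x)=\bigoplus_j\mathsf R(x^{(j)})$.

Fix $j$, and apply Lemma 4.3 to $\mathsf L(x)$ with $U'=H\oplus U_j$. The subsystem is $\mathsf L'=\mathsf L(x^{(j)})$, and $\mathsf L'\perp\mathsf R(x^{(j)})$ by regularity. The quotient $\mathsf L''$ is the direct sum, over $i\ne j$, of the projections of $\mathsf L(x^{(i)})$ to $U_i$. These are generic systems of type $f$, chosen independently of $x^{(j)}$. Since $f$ is separated, $\mathsf L''\perp\mathsf R(x^{(j)})$.

Therefore $\mathsf L(x)\perp\mathsf R(x^{(j)})$ for every $j$, and so $\mathsf L(x)\perp\mathsf R(x)$. ∎

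*Proof of Theorem 2.2.*

**Statement 1.** Take a generic tuple of terms and an element of $\mathcal H_A$. Choose an $i$-dimensional space $U'$ and $m_r$-dimensional spaces $A_r'\subseteq A_r\cap U'$. By regularity, the spaces

$$A_r'\otimes B_r\otimes Z+U'\otimes E_r\subseteq T_r$$

are independent. They lie in $U'\otimes W\otimes Z$, so

$$\sum_r\big[Km_rN_r+(i-m_r)M_r\big]\le KiJ.$$

This is (2.2) with $a=K$. Together with $M_r\le KN_r$, it gives $K\ge\kappa_A$. By symmetry, $K\ge\kappa_B$.

**Statement 2.** By Lemma 5.2, it suffices to prove regularity in size $(I+R)\times(J+R)\times K$. Choose integers $a\ge\kappa_A$ and $b\ge\kappa_B$ with $a+b=K$. Since $K\ge3$, we may assume by symmetry that $a\ge2$.

Write $Z=Z_1\oplus Z_2$, with bases $\mathbf z_0,\dots,\mathbf z_{a-1}$ and $\mathbf z_0',\dots,\mathbf z_{b-1}'$. Put

$$\mathbf c_r=\mathbf z_0+r\mathbf z_0',\qquad Z_{1,r}=\langle\mathbf c_r,\mathbf z_1,\dots,\mathbf z_{a-1}\rangle,\qquad Z_{2,r}=\langle\mathbf c_r,\mathbf z_1',\dots,\mathbf z_{b-1}'\rangle.$$

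Then

$$Z=Z_{1,s}\oplus Z_2=Z_1\oplus Z_{2,s}=Z_{1,s}\oplus Z_{2,r}\qquad(r\ne s).\tag{5.3}$$

Apply Lemma 5.3 with $e=1$, $\rho_r=\lfloor(M_r-1)/a\rfloor$, and $\sigma_r=\lfloor(N_r-1)/b\rfloor$. Since $\sigma_r<M_r$ and $\rho_r<N_r$, we can choose hyperplanes $\bar A_r\subset A_r$ and $\bar B_r\subset B_r$ containing $P_r$ and $Q_r$.

Choose a basis $\mathbf u_{r,1},\dots,\mathbf u_{r,M_r-1}$ of $\bar A_r$ that starts with a basis of $P_r$. Choose a basis $\mathbf w_{r,1},\dots,\mathbf w_{r,N_r-1}$ of $\bar B_r$ that starts with a basis of $Q_r$. Finally, adjoin $R$ new basis vectors $\mathbf u_{r,0}$ to $U$ and $R$ new basis vectors $\mathbf w_{r,0}$ to $W$. Define

$$\begin{aligned}x_r(\epsilon)={}&\mathbf u_{r,0}\otimes\mathbf w_{r,0}\otimes\mathbf c_r+\sum_{i=1}^{M_r-1}\epsilon^{2i}\,\mathbf u_{r,i}\otimes\mathbf w_{r,\lfloor i/a\rfloor}\otimes\mathbf z_{i\bmod a}\\&+\sum_{j=1}^{N_r-1}\epsilon^{2j+1}\,\mathbf u_{r,\lfloor j/b\rfloor}\otimes\mathbf w_{r,j}\otimes\mathbf z_{j\bmod b}'.\end{aligned}$$

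As $\epsilon\to0$, the slices of this term behave as follows.

- The coefficients of $\mathbf u_{r,0}$ and $\mathbf w_{r,0}$ tend to $\mathbf w_{r,0}\otimes\mathbf c_r$ and $\mathbf u_{r,0}\otimes\mathbf c_r$.
- For $i\ge1$, the coefficient of $\mathbf u_{r,i}$, divided by $\epsilon^{2i}$, tends to $\mathbf w_{r,\lfloor i/a\rfloor}\otimes\mathbf z_{i\bmod a}$. The other contributions have $j\ge i$.
- For $j\ge1$, the coefficient of $\mathbf w_{r,j}$, divided by $\epsilon^{2j+1}$, tends to $\mathbf u_{r,\lfloor j/b\rfloor}\otimes\mathbf z_{j\bmod b}'$. The other contributions have $i\ge2j$.

In each mode the limits are linearly independent. So $x_r(\epsilon)$ has exact ML rank for small $\epsilon\ne0$, and its spaces $E_r$ and $F_r$ converge to subspaces of

$$\hat E_r=(\mathbf w_{r,0}\otimes Z_{1,r})\oplus(Q_r\otimes Z_1),\qquad\hat F_r=(\mathbf u_{r,0}\otimes Z_{2,r})\oplus(P_r\otimes Z_2).$$

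By Lemma 4.3, it suffices to prove $\perp$ with $\hat E_r,\hat F_r$ in place of $E_r,F_r$. The resulting systems are direct sums, over $U$ and the new lines on the left, and over $W$ and the new lines on the right. There are four kinds of pairs to check.

(i) On $U\otimes W$, the space $T_r$ is
$$\big[(\bar A_r\otimes\bar B_r+U\otimes Q_r)\otimes Z_1\big]\oplus\big[(\bar A_r\otimes\bar B_r+P_r\otimes W)\otimes Z_2\big].$$
These spaces are independent by (5.1).

(ii) On $U\otimes\mathbf w_{s,0}$, we have $T_s=(U\otimes Z_{1,s})\oplus(\bar A_s\otimes Z_2)$ and $T_r=P_r\otimes Z_2$ for $r\ne s$. They are independent by (5.2) and (5.3).

(iii) The case $\mathbf u_{s,0}\otimes W$ is symmetric to (ii).

(iv) On $\mathbf u_{r,0}\otimes\mathbf w_{s,0}$ with $r\ne s$, the only nonzero spaces are $T_s=Z_{1,s}$ and $T_r=Z_{2,r}$. They are independent by (5.3). For $r=s$, only one space is nonzero.

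Hence $\mathsf L(x(\epsilon))\perp\mathsf R(x(\epsilon))$ for small $\epsilon\ne0$.

**Statement 3.** We have

$$K>\kappa_A+\kappa_B\ge\max_rM_r/N_r+\max_rN_r/M_r\ge2,$$

so Lemma 5.2 applies to all multiples of the block sizes. We use Lemma 5.5 once in each mode.

*Step 1.* Put $I^*=\max(I,\sum M_r)$ and $a=K-\kappa_B>\kappa_A$. Inequality (2.2) for $(1;\mathbf e_s)$ gives $0<\sum_{r\ne s}M_r\le\kappa_A(J-N_s)$. We can therefore fix a positive integer $u$ such that

$$\sum_{r\ne s}M_r\le a(J-1/u-N_s)\qquad\text{for all }s.\tag{5.4}$$

Consider the format $g=(uI^*,uJ-1;uM_r,uN_r)$. Its generic spaces $A_r$ are independent, so its tuples satisfy $\sum m_r\le i$. Each tuple is thus a nonnegative combination of $(1;\mathbf 0)$ and the $(1;\mathbf e_s)$. For $(1;\mathbf e_s)$, inequality (2.2) for $g$ is (5.4). For $(1;\mathbf 0)$, it follows by adding $M_s\le aN_s$ to (5.4). Hence $\kappa_A(g)\le a$. The counterpart of (2.3) gives $\kappa_B(g)\le\kappa_B$.

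By Lemma 5.4, some multiple $dg$ is separated. By Lemma 5.2, it becomes regular after adding some number $h$ of columns. Lemma 5.5 then shows that

$$(tduI^*,\ tduJ-td+h;\ tduM_r,\ tduN_r)$$

is regular for all $t\ge1$. Fix $t\ge h$ such that $p=tdu$ is a positive multiple of the integer given by Lemma 5.4 for $f$. Then $(pI^*,pJ;pM_r,pN_r)$ is regular, and $pf$ is separated.

*Step 2.* Put $h'=p(I^*-I)$. By Lemma 5.5, the format

$$(\ell pI+h',\ \ell pJ;\ \ell pM_r,\ \ell pN_r)\tag{5.5}$$

is regular for every integer $\ell\ge1$.

*Step 3.* Write $n=\ell p+\nu$, with an integer $\ell\ge0$ and $0\le\nu<p$. The numbers $\nu M_r$ and $\nu N_r$ are integers. Choose a generic tuple $x$ of format (5.5) and, independently, a generic tuple $y$ of format $(\nu\sum M_r,\nu\sum N_r;\nu M_r,\nu N_r)$. Omit $x$ if $\ell=0$, and omit $y$ if $\nu=0$.

Step 2 gives $\mathsf L(x)\perp\mathsf R(x)$, and Lemma 5.2 gives $\mathsf L(y)\perp\mathsf R(y)$. Statement 2 of Lemma 5.4 gives $\mathsf L(x)\perp\mathsf R(y)$ and $\mathsf L(y)\perp\mathsf R(x)$, where Lemma 4.3 accounts for the $h'$ extra rows. The termwise direct sum of $x$ and $y$ therefore satisfies $\perp$.

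Its blocks have sizes $(nM_r,nN_r)$. Its first two dimensions are at most $nI+C_0$ and $nJ+C_0$, where $C_0=h'+p\sum(M_r+N_r)$. By Lemma 5.2, we can take $C=C_0+1$. ∎

The corollaries require an estimate on $\mathcal H_A$.

**Lemma 5.6.** *Let $\lambda_r>0$, and assume that $I^2\max_r\lambda_r\le(I-\max_rM_r)\sum_r\lambda_rM_r$. Then*

$$\sum_r\lambda_rm_r\le\frac iI\sum_r\lambda_rM_r\qquad\text{for all }(i;m_1,\dots,m_R)\in\mathcal H_A.$$

*Proof.* Every $i$-dimensional subspace meets $A_r$ in dimension at least $M_r+i-I$, so we may assume that $m_r\ge M_r+i-I$. Lemma 4.1, for the quiver used in Lemma 4.2, gives

$$\sum_rm_r\big[(I-i)-(M_r-m_r)\big]\le i(I-i).\tag{5.6}$$

All summands are nonnegative. Put

$$\lambda=\max_r\lambda_r,\quad M=\max_rM_r,\quad\Omega=\sum_r\lambda_rM_r,\quad s=\frac iI,\quad t=\frac1\Omega\sum_r\lambda_rm_r.$$

Concavity of $z(1-z)$, applied to the numbers $m_r/M_r$ with weights $\lambda_rM_r/\Omega$, gives

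$$\sum_r\lambda_rm_r(M_r-m_r)\le M\Omega\,t(1-t).$$

Suppose that $t>s$. Weighting the summands in (5.6) by $\lambda_r$, we obtain

$$\lambda I^2s(1-s)\ge\Omega t\big[I(1-s)-M(1-t)\big]\ge\Omega(I-M)\,t(1-s)\ge\lambda I^2t(1-s).$$

Since $s<1$, this contradicts $t>s$. ∎

*Proof of Corollary 2.3.* Inequality (2.2) can be written as

$$\sum_r\lambda_rm_r\le i\Big(aJ-\sum_rM_r\Big).$$

By the choice of $a$, equality holds for the tuple $(I;M_1,\dots,M_R)$. Lemma 5.6 then gives the inequality for all tuples. Since $\lambda_r>0$ and no smaller $a$ works for this tuple, $\kappa_A=a$. Similarly, $\kappa_B=b$.

Suppose that $K>a+b$. The hypotheses are strict inequalities, invariant under scaling and continuous in $I$ and $J$. For a large integer $u$, they and the inequality $K>a+b$ therefore also hold for the format $(uI-1,uJ-1;uM_r,uN_r)$, with its own values of $a$ and $b$. Apply statement 3 of Theorem 2.2 to this format with multiplier $n/u$. It requires

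$$I'\ge nI-n/u+C,\qquad J'\ge nJ-n/u+C.$$

Thus $(I',J')=(nI,nJ)$ is allowed once $n\ge uC$.

If $K<a+b$, then (4.1) gives, for the format $nf$,

$$\sum_r\dim T_r-n^2IJK=n^2c\,(a+b-K)>0.$$

So this format is not regular. ∎

*Proof of Corollary 2.4.* For statement 1, the negative assertion follows from (4.1). If (2.5) holds, then $c>0$. The hypotheses also give $I<RM$ and $J<RN$, so

$$\lambda_r=\frac{MI(RN-J)}c>0,\qquad\mu_r=\frac{NJ(RM-I)}c>0.$$

Condition (2.4) is now the assumed pair of inequalities, and Corollary 2.3 applies.

For statement 2, put $I_0=I-2$ and $J_0=J-1$. By Theorem 2.1, it suffices to show that the blocks are packable in size $I_0\times J_0$. If $R\le4$, they fit into a $2\times2$ grid.

Let $R\ge5$. Put $\xi=I_0/M$ and $\eta=J_0/N$, and assume by symmetry that $2\le\xi\le\eta$. We may increase $R$ to $\lfloor\xi\eta\rfloor$, so that $R\ge\max(5,\xi^2-1)$. Then $\xi^2\le R(\xi-1)$: for $\xi\le3$ use $R\ge5$, and for $\xi\ge3$ use $R\ge\xi^2-1$. Lemma 5.6 with $\lambda_r=1$ gives

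$$\sum_rm_rN\le\frac{iRMN}{I_0}\le iJ_0,$$

which is (2.1) for size $I_0\times J_0$. ∎

## 6. Conclusion.

Generic uniqueness of the ML rank-$(M_r,N_r,\cdot)$ decomposition extends well beyond factor matrices of full column rank. With enough slices, it is governed by the inequalities (2.1), up to an optimal margin of two rows and one column. With a prescribed number of slices and large blocks, it holds up to the parameter count throughout the range of Corollary 2.3.

Outside that range, the necessary and sufficient bounds on $K$ in Theorem 2.2 can differ by a factor of about two, and the sufficient bounds use additional rows and columns. The case of equality in the parameter count is not settled here. Our results assume prescribed block sizes and do not provide an efficient algorithm. It remains open how much of the new uniqueness range can be reached by an algebraic method such as that of [7].

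## REFERENCES

[1] H. Abo, G. Ottaviani, and C. Peterson, *Induction for secant varieties of Segre varieties*, Trans. Amer. Math. Soc., 361 (2009), pp. 767–792.

[2] E. Arbarello, M. Cornalba, P. A. Griffiths, and J. Harris, *Geometry of Algebraic Curves, Volume I*, Springer, New York, 1985.

[3] A. T. Blomenhofer and A. Casarotti, *Nondefectivity of invariant secant varieties*, arXiv:2312.12335.

[4] A. Casarotti and M. Mella, *From non defectivity to identifiability*, arXiv:1911.00780.

[5] L. De Lathauwer, *Decompositions of a higher-order tensor in block terms—Part II: Definitions and uniqueness*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 1033–1066.

[6] I. Domanov and L. De Lathauwer, *On uniqueness and computation of the decomposition of a tensor into multilinear rank-$(1,L_r,L_r)$ terms*, SIAM J. Matrix Anal. Appl., 41 (2020), pp. 747–803.

[7] I. Domanov, N. Vervliet, E. Evert, and L. De Lathauwer, *Decomposition of a tensor into multilinear rank-$(M_r,N_r,\cdot)$ terms*. Statement numbers refer to the manuscript of March 2023.

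[8] W. Fulton, *Eigenvalues, invariant factors, highest weights, and Schubert calculus*, Bull. Amer. Math. Soc., 37 (2000), pp. 209–249.

[9] V. G. Kac, *Infinite root systems, representations of graphs and invariant theory*, Invent. Math., 56 (1980), pp. 57–92.

[10] M. Reineke, *Dimension expanders via quiver representations*, arXiv:2202.07334.

[11] A. Schofield, *General representations of quivers*, Proc. London Math. Soc. (3), 65 (1992), pp. 46–64.

[12] J. M. F. ten Berge, *Partial uniqueness in CANDECOMP/PARAFAC*, J. Chemometrics, 18 (2004), pp. 12–16.

[13] M. Yang, *On partial and generic uniqueness of block term tensor decompositions*, Ann. Univ. Ferrara, 60 (2014), pp. 465–493.
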